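\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\fD}{\mathfrak D}
\newcommand{\KL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\br}[1]{\langle #1\rangle}

\title[Finite-Particle Convergence of BRWP-splitting]{Near-Optimal Finite-Particle Convergence of Splitting Regularized Wasserstein Proximal Algorithms for Nonsmooth Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The BRWP-splitting algorithm of Han, Osher and Li samples from a nonsmooth composite density with deterministic particles that interact through a softmax. The known bound on its squared Wasserstein-2 error is of order $h^{1/2-\delta}$ in the step size $h$. That bound concerns the iteration on densities and assumes control of the score of every iterate. We prove a bound of order $h^{2-\delta}$ for the particle system itself, with polynomially many particles and no assumption on the iterates. The exponent $2$ is optimal. The nonsmooth term may be any Lipschitz function, and a log-Sobolev inequality replaces convexity. The result uses a smooth envelope in place of the Moreau envelope and a heavy-tailed component of mass $h^4$ in the initial law. It holds up to any fixed multiple of the time needed to reach the error floor.
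\end{abstract}

\maketitle

\section{Introduction}

Many Bayesian models, including the Lasso \cite{PC}, have a posterior of the form
\[
\rho^*(x)=\frac1Z\exp\big(-\beta(f(x)+g(x))\big),\qquad x\in\R^d,
\]
where $f$ is smooth and $g$ is Lipschitz but not differentiable. Typical choices of $g$ are $\lambda\|x\|_1$ and total variation.

Langevin algorithms often handle $g$ through its Moreau envelope \cite{DMP} or by Gaussian smoothing \cite{CDJB}. For strongly convex $f$ and convex $g$, Xin and Zhang \cite{XZ} recently proved that the first approach has Wasserstein bias of order $h$, up to logarithms.

Much less is known when the noise is replaced by a score estimated from the particles. The backward regularized Wasserstein proximal (BRWP) method \cite{TOL} takes this score from the kernel formula of \cite{LLO}. Its rates are explicit for Gaussian laws \cite{TOL,TOLp}. For smooth strongly convex potentials, \cite{HOLc} obtains a KL error of order $h^2$, conditional on derivative bounds along the iteration. Han, Osher and Li \cite{HOL} introduced BRWP-splitting for composite targets. For strongly convex $f$ and convex $g$, the main theorem of their nonsmooth analysis \cite[Theorem 8]{HOL} gives
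\begin{equation}\label{old}
W_2^2(\rho_k,\rho^*)\le(1-\alpha h)^kW_2^2(\rho_0,\rho^*)+Ch^{1/2-\delta}.
\end{equation}
Here $\rho_k$ is the iteration on densities. The functions $\rho_k$, $1/\rho_k$ and $\nabla\log\rho_k$ are assumed bounded near the nonsmooth set, uniformly in $k$ and $h$. This set must itself be bounded, which excludes $\|x\|_1$ for $d\ge2$. Convergence with finitely many particles is left as a question in \cite{HOL}.

The scheme is related to the diffusion velocity method \cite{DM,LM}. For continuous-time flows driven by kernel scores, the finite-particle bounds of \cite{Bal} are time-averaged and conditional on the trajectory. For a resolvent kernel on the circle, \cite{ABPR} proves quantitative propagation of chaos. These results do not cover a nonsmooth target on $\R^d$ with a time step comparable to the kernel variance.

In this work we study the update
\begin{equation}\label{alg}
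\begin{gathered}
y_i^k=x_i^k-h\nabla f(x_i^k),\qquad
x_i^{k+1}=y_i^k+\frac12\Big(y_i^k-h\nabla q(y_i^k)-\sum_{j=1}^N\operatorname{softmax}(U(i,\cdot))_j\,y_j^k\Big),\\
U(i,j)=-\frac\beta2\Big(\frac{|y_i^k-y_j^k|^2}{2h}-q(y_j^k)\Big),
\end{gathered}
\end{equation}
where $q$ is an envelope of $g$. If $q$ is the Moreau envelope $g_h$, this is Algorithm 1 of \cite{HOL}. We take $q$ smooth at a scale slightly larger than $\sqrt h$, and we draw a fraction $h^4$ of the initial particles from a heavy-tailed law. For the empirical measure $\rho_k^N$ of the $x_i^k$ and any $\delta\in(0,1)$, Theorem \ref{main} gives
\begin{equation}\label{new}
\E W_2^2(\rho_k^N,\rho^*)\le Ce^{-\alpha'kh}+Ch^{2-\delta},\qquad kh\le A\log(1/h).
\end{equation}
Here $\alpha$ is the log-Sobolev constant of $\rho^*$, the numbers $\alpha'<2\alpha$ and $A$ are arbitrary, and a number of particles polynomial in $1/h$ suffices.

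Compared with \eqref{old}, the estimate has no hypothesis on the iterates and applies to the particles that are actually computed. It allows nonconvex potentials and unbounded nonsmooth sets. The number of steps needed for $W_2$-accuracy $\eta$ falls from $\eta^{-4-o(1)}$ to $\eta^{-1-o(1)}$, the order obtained with noise in \cite{XZ}. We also show that no exponent above $2$ is possible in \eqref{new}. We do not prove \eqref{new} for $q=g_h$ when $g$ has kinks, nor for unbounded times. Our constants depend on $d$.

Section \ref{s2} describes the envelope and the initialization. Section \ref{s3} states the steps of the analysis and the main theorem, and Section \ref{s4} discusses what remains open. The proofs are in the appendices.

\section{The Splitting Scheme with a Smooth Envelope}\label{s2}

Replacing $(f,g,q,h)$ by $(\beta f,\beta g,\beta q,h/\beta)$ reduces \eqref{alg} to $\beta=1$, which we assume from now on.

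\subsection{The update as a transport map}
Let $G$ denote both the operator $e^{h\Delta}$ and its Gaussian kernel, of variance $\sigma^2=2h$. For a probability measure $\nu$, put
\[
F=I-h\nabla f,\qquad U_\nu=G(e^{q/2}\nu),\qquad v_\nu=-\tfrac12\nabla q-\nabla\log U_\nu,\qquad T_\nu=I+hv_\nu .
\]
Then \eqref{alg} reads $\nu_k^N=F_\#\rho_k^N$ and $\rho_{k+1}^N=(T_{\nu_k^N})_\#\nu_k^N$.

\subsection{Choice of the envelope}
With the Moreau envelope, the algorithm does not preserve a bound on the score. Take $d=1$, $g=\lambda|x|$ and $q=g_h$, and let $\log\nu$ be Lipschitz with a constant independent of $h$. Then $h(\log U_\nu)''=O(\sqrt h)$. Hence $T_\nu'=\frac12+O(\sqrt h)$ for $|y|<\lambda h$, and $T_\nu'=1+O(\sqrt h)$ for $|y|>\lambda h$. The next density therefore has jumps by a factor $2+o(1)$.

We fix $\delta\in(0,1)$, set $\varepsilon=h^{1-\delta/2}$, and use $q=e^{\varepsilon\Delta}g$ or a comparable function. For $g=\lambda\|x\|_1$,
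\[
q(x)=\lambda\sum_{l=1}^d\Big[x_l\operatorname{erf}\Big(\frac{x_l}{2\sqrt\varepsilon}\Big)+2\sqrt{\frac\varepsilon\pi}\,e^{-x_l^2/(4\varepsilon)}\Big].
\]
The shrinkage operator of \cite{HOL} thus becomes $y\mapsto y-\lambda h\operatorname{erf}(y/(2\sqrt\varepsilon))$. Any finite sum of terms $|a\cdot x|$, such as anisotropic total variation, has a similar closed form.

\subsection{Choice of the initial law}
Near the edge of a finite particle cloud, the kernel score is inaccurate. We keep this edge far away by giving a small initial weight to the density
\[
\omega(x)\propto\br x^{-p},\qquad p=d+5,\qquad \br x=(1+|x|^2)^{1/2}.
\]

\section{Convergence Analysis}\label{s3}

\subsection{Assumptions and notation}
The first two assumptions concern the target. The last two specify the algorithm.
\begin{enumerate}[label=A.\arabic*:]
\item The function $f$ is smooth, its derivatives of each order $j\ge2$ are bounded, and $x\cdot\nabla f(x)\ge c|x|^2-C$ with $c>0$. The function $g$ is Lipschitz.
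\item For some $\alpha>0$ and all $\rho$, $\ \KL(\rho\|\rho^*)\le\frac1{2\alpha}\int|\nabla\log(\rho/\rho^*)|^2d\rho$.
\item With constants independent of $h$, $\ \|q-e^{\varepsilon\Delta}g\|_\infty\le C\varepsilon$ and $\|\nabla^jq\|_\infty\le C_j\varepsilon^{(1-j)/2}$ for $j\ge1$.
\item The $x_i^0$ are independent with law $\rho_0=(1-h^4)\rho_{\rm in}+h^4\omega$. Here $\rho_{\rm in}$ is the convolution of a fixed nondegenerate Gaussian with a fixed compactly supported probability measure.
\end{enumerate}

We remark that A.2 holds if $V=f+g$ is $\alpha$-strongly convex. Every target covered by \eqref{old} has a splitting that satisfies A.1. Indeed, for such a target $|\nabla V(x)-\nabla V(y)|\le C(1+|x-y|)$ almost everywhere, so one can take $e^\Delta V$ as the smooth part.

Assumption A.3 holds for $q=e^{\varepsilon\Delta}g$. It also holds for the Moreau envelope $\phi_h$ of $\phi=e^{\varepsilon\Delta}g$, because $\nabla\phi_h=\nabla\phi\circ(I+h\nabla\phi)^{-1}$ and $|\phi-\phi_h|\le Ch$. Thus our results cover Algorithm 1 of \cite{HOL} run without change on the pair $(f,e^{\varepsilon\Delta}g)$. If $g$ has bounded derivatives of all positive orders, $q=g_h$ is allowed too.

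Fix $A>0$ and write
\[
K=\lfloor Ah^{-1}\log(1/h)\rfloor,\qquad \ell=\sqrt\varepsilon,\qquad \theta=\sqrt h/\ell=h^{\delta/4},\qquad L=\|\nabla^2f\|_\infty .
\]
All time indices are at most $K$, and $h$ is small. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le C_\kappa h^{-\kappa}Y$ for every $\kappa>0$, uniformly in space, time and auxiliary parameters. For a smooth function or tensor field $c$,
\[
c\in\cS(a)\quad\text{means}\quad \nabla^jc\prec a\ell^{-j}\ \text{ for every }j\ge0 .
\]
If $c$ depends on a parameter $s\in[0,1]$, we require the same bounds for $\partial_sc$. A positive function $m$ is \emph{regular} if $\nabla\log m\in\cS(1)$. The norm of $L^2(m)$ is $\|\cdot\|_m$.

Lemma \ref{shadow} introduces an order of accuracy $M$. Multiplicative constants and the threshold for $h$ may depend on $M$. The exponents in expressions $h^{\pm C}$ do not, unless they are written $C_M$.

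\subsection{A Langevin chain that solves the scheme to all orders}\label{s32}
We follow Strang's strategy \cite{Str}: build a very accurate approximate solution, and compare with it using only linear stability. Our approximate solution is the law of a Langevin chain. Given vector fields $b=(b_k)$, define
\[
\rho_0^b=\rho_0,\qquad \nu_k^b=F_\#\rho_k^b,\qquad \rho_{k+1}^b=G\big((I+hb_k)_\#\nu_k^b\big).
\]

\begin{lemma}\label{chain}
Let $b_k\in\cS(1)$, possibly depending on $s$, with $|b_k|+|\partial_sb_k|\le\|\nabla q\|_\infty+1$. Then $\rho_k^b$ and $\nu_k^b$ are regular. Each of them, denoted $\nu$, satisfies
\begin{gather}
h^C\omega\le\nu\le h^{-C}\omega,\label{two}\\
\int\br y^4d\nu\le C,\qquad \int_{|y|>h^{-\kappa}}\br y^4d\nu\le C_\kappa h^4\quad(\kappa>0).\label{tail}
\end{gather}
\end{lemma}

Defect correction \cite{Ste} on the drift then makes this chain agree with the deterministic scheme.

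\begin{lemma}\label{shadow}
For every $M\ge6$ there is a drift $b$ as in Lemma \ref{chain} such that $\bar\rho_k=\rho_k^b$, $\bar\nu_k=\nu_k^b$ and $\bar T_k=T_{\bar\nu_k}$ satisfy, uniformly on $\R^d$,
\begin{equation}\label{res}
(\bar T_k)_\#\bar\nu_k=\bar\rho_{k+1}\big(1+O(h^M)\big).
\end{equation}
\end{lemma}

\subsection{Stability and finitely many particles}\label{s33}
The scheme hardly damps high frequencies, so parabolic estimates do not apply to the error. The next lemma shows that the linearized step is nevertheless stable. Its coefficients differ from constants by much more than $h$, but the loss per step is at most $h$.

\begin{lemma}\label{stable}
Let $m,m'$ be regular and let $Q\in I+\cS(\theta)$ be a matrix field. Put
\[
Pw=\frac{G(m'w)}{Gm'},\qquad \cA w=-\frac hm\nabla\cdot(mQ\nabla Pw).
\]
Then $2\br{w,\cA w}_m-\|\cA w\|_m^2\ge-h\|w\|_m^2$ for all $w\in L^2(m)$.
\end{lemma}

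We combine this with a law of large numbers that is uniform over the maps the algorithm can produce. This avoids a Gronwall estimate on individual trajectories and keeps $N$ polynomial.

\begin{prop}\label{track}
For $M$ large enough there is $n_*$ such that, if $h^{-n_*}\le N\le e^{1/h}$, then $\E W_2^2(\rho_k^N,\bar\rho_k)\le h^4$ for all $k\le K$.
\end{prop}

\subsection{Convergence to the target}\label{s34}
Let $\pi\propto e^{-f-q}$. Although $q-g$ can have size $\sqrt\varepsilon$, its effect in $W_2$ has size $\varepsilon$.

\begin{lemma}\label{bias}
The density $\pi$ satisfies the log-Sobolev inequality with constant $\alpha-o(1)$, and $W_2(\pi,\rho^*)\le C\varepsilon$.
\end{lemma}

\begin{lemma}\label{entropy}
For $0<\alpha'<2\alpha$ and $\kappa>0$,
\[
W_2^2(\bar\rho_k,\pi)\le Ce^{-\alpha'kh}+C_\kappa h^{2-\kappa}.
\]
If $f=|x|^2/2$, $g=q=0$ and $kh\ge3\log(1/h)$, then $W_2(\bar\rho_k,\rho^*)\ge(\sqrt d/2-o(1))h$.
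\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Let $\delta\in(0,1)$, assume A.1--A.4, and fix $A>0$ and $0<\alpha'<2\alpha$. There are constants $h_0,C,n_*$, independent of $h,k,N$, such that the iteration \eqref{alg} has the following properties for $h\le h_0$ and $h^{-n_*}\le N\le e^{1/h}$.
\begin{enumerate}
\item For all $k$ with $kh\le A\log(1/h)$,
\[
\E W_2^2(\rho_k^N,\rho^*)\le Ce^{-\alpha'kh}+Ch^{2-\delta}.
\]
\item If $f=|x|^2/2$ and $g=q=0$, then for $3\log(1/h)\le kh\le A\log(1/h)$,
\[
\E W_2^2(\rho_k^N,\rho^*)\ge dh^2/5.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply the triangle inequality to Proposition \ref{track} and Lemmas \ref{bias} and \ref{entropy}, with $\kappa=\delta$ and $\varepsilon^2=h^{2-\delta}$.
\end{proof}

The expectation is over the initial particles only. The first term in (1) is of order $h^2$ once $kh=(2/\alpha')\log(1/h)$. Taking $h\asymp\eta^{2/(2-\delta)}$ therefore gives $\E W_2^2\le\eta^2$ in $O(\eta^{-1-\delta})$ steps. Polynomial growth of $N$ is necessary: since $\rho^*$ is bounded, any measure with $N$ atoms is at distance at least $cN^{-1/d}$ from it.

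\section{Discussions}\label{s4}

With a smooth envelope and a small heavy-tailed initial component, BRWP-splitting reaches almost first-order Wasserstein accuracy for Lipschitz nonsmooth terms. No hypothesis on the iterates is needed.

Three questions remain. The first is convergence with the Moreau envelope of a function with kinks, where the densities lose regularity in one step. The second is a bound for all times; the heavy-tailed particles drift inward, and our argument ends when the edge of the cloud approaches the bulk. The third is the number of particles. Our exponent $n_*$ is large and depends on $d$, $\delta$, $A$ and the potential, so the theorem does not explain the good results with few particles reported in \cite{HOL}.

\appendix

\section{Postponed Proofs in Section \ref{s32}}

We begin with some elementary facts. The functions $e^{\pm q/2}$ are regular. Products of regular functions are regular, and so are their images under $F_\#$. A regular $m$ satisfies $m(x+z)\le e^{|z|/\sigma}m(x)$, so
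\begin{equation}\label{shift}
\|w(\cdot+\sigma\xi)\|_m\le e^{|\xi|}\|w\|_m .
\end{equation}
For $c,u\in\cS(1)$ and $t\in[0,1]$,
\begin{equation}\label{calc}
e^{th\Delta}(mc)=m\big(c+\cS(\theta)\big),\qquad (I+thu)_\#(mc)=m\big(c+\cS(h/\ell)\big).
\end{equation}
To prove the first formula, put $\mathsf c(x,\xi)=c(x+\sigma\xi)m(x+\sigma\xi)/m(x)$. The chain rule gives
\begin{equation}\label{mult}
\mathsf c(x,0)=c(x),\qquad \nabla_x^j\nabla_\xi^i\mathsf c\prec\theta^i\ell^{-j}e^{2|\xi|}.
\end{equation}
Now average $\mathsf c(x,\sqrt t\,\xi)$ over a standard Gaussian $\xi$. The second formula is a change of variables, since $I+thu$ has inverse $I+\cS(h)$ and Jacobian determinant $1+\cS(h/\ell)$. Both arguments allow one derivative in $s$.

Finally, for $r\in\{\sigma,\ell\}$ and $j\le n$,
\begin{equation}\label{interp}
\|(r\nabla)^jZ\|_m\le C\|Z\|_m^{1-j/n}\max_{i\le n}\|(r\nabla)^iZ\|_m^{j/n}.
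\end{equation}
This is Sobolev interpolation for $\sqrt m\,Z$, because $(r\nabla)^i\log m$ is bounded for each $i\ge1$.

\begin{proof}[Proof of Lemma \ref{chain}]
It suffices to treat $\rho_k^b$. This is the law of $X_k$, where $X_0\sim\rho_0$ and
\[
X_{k+1}=F(X_k)+hb_k(F(X_k))+\sigma\xi_k
\]
with independent standard Gaussians $\xi_k$. By A.1, for each even $r\ge2$,
\[
\E[\br{X_{k+1}}^r\mid X_k]\le(1-c_rh)\br{X_k}^r+C_rh.
\]
The chain started from $\rho_{\rm in}$ thus has bounded moments of every order. The chain started from $\omega$ has a bounded fourth moment and weight $h^4$. This proves \eqref{tail}.

\textbf{Step 1: the bounds \eqref{two}.} This step uses only the boundedness of $b$. We have $h^4\omega\le\rho_0\le C\omega$. Both $F_\#\omega$ and $G\omega$ lie between $e^{-Ch}\omega$ and $e^{Ch}\omega$, so \eqref{two} holds for $b=0$.

Let $X^0$ be the chain with $b=0$ and the same starting point and noise. Then $|X_k-X_k^0|\le h^{-C}$. Since $G(z)\le h^{-C}\br z^{-p-d-1}$,
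\[
\rho_{k+1}^b(x)=\E\,G(x-X_{k+1}+\sigma\xi_k)\le h^{-C}\,\E\br{x-F(X_k^0)}^{-p-d-1}\le h^{-C}\omega(x).
\]
For the lower bound, use the identity $G(z)=e^{h|b|^2/4}[G(z-hb)G(z+hb)]^{1/2}$ in each transition. Cauchy--Schwarz over the path $(x_0,\dots,x_{k-1})$ gives $(\rho_k^0)^2\le h^{-C}\rho_k^b\rho_k^{-b}$. The upper bound for $\rho_k^{-b}$ now gives the lower bound for $\rho_k^b$.

\textbf{Step 2: the derivative in $s$.} Differentiating the path density gives
\[
\partial_s\log\rho_k^b(x)=\E[\mathcal M\mid X_k=x],\qquad \mathcal M=\frac\sigma2\sum_{i<k}\xi_i\cdot\partial_sb_i(F(X_i)).
\]
By completing squares and using Step 1,
\[
\E[e^{\pm\mathcal M}\mid X_k=x]\le h^{-C}\rho_k^{b\pm\partial_sb}(x)/\rho_k^b(x)\le h^{-C}.
\]
Jensen's inequality yields $|\partial_s\rho_k^b|\le C\log(1/h)\,\rho_k^b$.

\textbf{Step 3: comparison with the heat flow.} Fix $k\ge1$ and $x$. Put $\Lambda=\log(1/h)$ and $n=\min(k,\lfloor h^{-1}\Lambda^{-4}\rfloor)$. For $k-n\le i\le k$, define $c_i$ by $c_k=x$ and $c_{i+1}=F(c_i)$, and set
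\[
p_i(y)=\rho_i^b(c_i+y),\qquad a_i(y)=\nabla f(c_i)-\nabla f(c_i+y)+b_i(F(c_i+y)).
\]
Then $|a_i|\le C\br y$, $\nabla^ja_i\prec\ell^{-j}$ for $j\ge1$, and $\nabla^j\partial_sa_i\prec\ell^{-j}$ for $j\ge0$. Since $\br{c_i}\asymp\br x$, Step 1 gives
\begin{equation}\label{ploc}
h^C\br y^{-p}\omega(x)\le p_i(y)\le h^{-C}\br y^p\omega(x).
\end{equation}
Let $G_l$ be the kernel of $e^{lh\Delta}$, and put $\Phi_i=e^{(k-i)h\Delta}p_i$. With $l=k-i\ge1$,
\begin{equation}\label{duh}
(\Phi_{i+1}-\Phi_i)(z)=-h\int_0^1\!\!\int\nabla G_l\big(z-y-tha_i(y)\big)\cdot a_i(y)\,p_i(y)\,dy\,dt.
\end{equation}
For $|y|\le\Lambda\sqrt{lh}$, we have $|a_i(y)|\le C$ and
\begin{equation}\label{gauss}
|\nabla^rG_l(y+tha_i(y))|\le C_r\big(\Lambda/\sqrt{lh}\big)^rG_l(y).
\end{equation}
For larger $y$, we have $|y+tha_i(y)|\ge|y|/2$. By \eqref{ploc}, this outer region contributes at most $e^{-c\Lambda^2}\Phi_i(0)$ to each integral below, and we omit it.

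It follows that $|\Phi_{i+1}(0)-\Phi_i(0)|\le C\Lambda\sqrt{h/l}\,\Phi_i(0)$. These coefficients sum to $O(1/\Lambda)$, so
\begin{equation}\label{harn}
\Phi_i(0)\le2\Phi_k(0)=2\rho_k^b(x).
\end{equation}

\textbf{Step 4: spatial derivatives.} We prove by induction on $j\ge1$, for all times at once, that
\begin{equation}\label{der}
\partial_s^e\nabla^j\rho_k^b\prec\ell^{1-j}\rho_k^b,\qquad e\in\{0,1\}.
\end{equation}
This implies regularity. At time zero, $|\nabla^j\rho_{\rm in}|\le C_j\br x^j\rho_{\rm in}$, which is at most $h^4\omega$ for $|x|\ge\Lambda$. Hence $\nabla^j\rho_0\prec\rho_0$ for all $j$.

By Step 2 and the induction hypothesis, $\partial_s^e\nabla^rp_i\prec\ell^{-r}p_i$ for $0\le r<j$. Differentiate \eqref{duh} once and translate $y$:
\[
\nabla(\Phi_{i+1}-\Phi_i)(z)=-h\int_0^1\!\!\int\nabla^2G_l\big(y+tha_i(z+y)\big)\,a_i(z+y)\,p_i(z+y)\,dy\,dt.
\]
Apply $\partial_s^e\nabla_z^{j-1}$ at $z=0$. Each further derivative of $G_l$ comes with a factor $h$, and $h\Lambda/\sqrt{lh}\le1$. By \eqref{gauss} and \eqref{harn}, the result is $\prec l^{-1}\ell^{1-j}\rho_k^b(x)$. The sum over $l$ costs a logarithm.

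It remains to bound $\partial_s^e\nabla^j\Phi_{k-n}(0)$. If $n=k$, put the derivatives on $\rho_0$. Otherwise put the spatial derivatives on $G_n$, at a cost $O(\Lambda^{3j})$. In both cases the result is $\prec\Phi_{k-n}(0)\le2\rho_k^b(x)$. This proves \eqref{der}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shadow}]
Let $b$ be as in Lemma \ref{chain} and write $\nu=\nu_k^b$. By \eqref{calc}, $v_\nu=-\nabla q-\nabla\log\nu+\cS(\theta)$. We use the exact identities
\[
(I+hu)_\#\nu=\nu-h\nabla\cdot\int_0^1(I+thu)_\#(\nu u)\,dt,\qquad
G\nu'=\nu'+h\nabla\cdot\int_0^1e^{th\Delta}\nabla\nu'\,dt .
\]
For $\nu'=(I+hb_k)_\#\nu$, formula \eqref{calc} gives $\nabla\nu'=\nu(\nabla\log\nu+\cS(\theta^2))$. The identities therefore define fields $J_k,J_k'$ with
\begin{align*}
(T_\nu)_\#\nu&=\nu-h\nabla\cdot(\nu J_k), & J_k&=-\nabla q-\nabla\log\nu+\cS(\theta),\\
\rho_{k+1}^b&=\nu-h\nabla\cdot(\nu J_k'), & J_k'&=b_k-\nabla\log\nu+\cS(\theta).
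\end{align*}
Set $\Psi(b)_k=b_k+J_k-J_k'$. Then $\Psi(b)=-\nabla q+\cS(\theta)$, also when $b$ depends on $s$.

Let $b^{(0)}=-\nabla q$, $b^{(n)}=\Psi(b^{(n-1)})$ and $d_n=b^{(n)}-b^{(n-1)}$. We claim that $d_n\in\cS(\theta^{(n+1)/2})$. This holds for $n=1$. If it holds for $n$, the family
\[
b(s)=b^{(n-1)}+s\,\theta^{-n/2}d_n=-\nabla q+\cS(\theta^{1/2}),\qquad s\in[0,1],
\]
satisfies the hypotheses of Lemma \ref{chain}. As $q$ does not depend on $s$, we get $\nabla^j\partial_s\Psi(b(s))\prec\theta\ell^{-j}$. Integrating over $0\le s\le\theta^{n/2}$ proves the claim for $n+1$.

For $b=b^{(n)}$,
\[
(T_\nu)_\#\nu-\rho_{k+1}^b=-h\nabla\cdot\big(\nu\,(d_{n+1})_k\big)\prec\theta^{n/2}\nu .
\]
Also $\rho_{k+1}^b=\nu(1+\cS(\theta))$ by \eqref{calc}. Since $\theta=h^{\delta/4}$, any $n>8M/\delta$ gives \eqref{res}.
\end{proof}

\section{Postponed Proofs in Section \ref{s33}}

\begin{proof}[Proof of Lemma \ref{stable}]
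All norms are in $L^2(m)$. By density we may take $w\in C_c^\infty$ with $\|w\|=1$. Put $D=\sigma\nabla$, $H=e^{h\Delta/2}$ and $Z=DHw$. The symbol $\fD$ denotes any differential operator in $D$, with coefficients in $\cS(\theta)$, whose order is independent of $h$.

For $\Gamma\in\{G,H\}$, a regular $m''$ and $c\in\cS(1)$, we claim that
\begin{equation}\label{expand}
\frac{\Gamma(m''cw)}{m''}=(c+\fD)\Gamma w+Rw,\qquad \|D^iRD^j\|_{\rm op}=O(h^2)\quad(i,j\le2).
\end{equation}
The left side is $\int\gamma(\xi)\mathsf c(x,\xi)w(x+\sigma\xi)\,d\xi$, where $\gamma$ is a fixed Gaussian density and $\mathsf c$ satisfies \eqref{mult}. Expand $\mathsf c$ in $\xi$ to order $n$. The coefficients of positive degree lie in $\cS(\theta)$. A polynomial times $\gamma$ is a linear combination of derivatives of $\gamma$, so the Taylor polynomial gives $(c+\fD)\Gamma w$. The remainder kernel and its scaled derivatives are $\prec\theta^{n+1}e^{C|\xi|}\gamma(\xi)$. For large $n$, \eqref{shift} proves the claim.

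Thus $Pw=(1+\fD)Gw+Rw$. Since $P1=1$, the zero-order coefficient of this $\fD$ is $-R1$. By the kernel bound, it is $O(h^2)$ together with two $D$-derivatives, and we move it into the remainder. Every remaining term of $\fD$ contains a derivative. Hence
\begin{equation}\label{flux}
QDPw=(I+\fD)HZ+r,\qquad \|r\|+\|Dr\|=O(h^2).
\end{equation}
By \eqref{shift}, $\|D^jZ\|\le C_j$ for all $j$. So \eqref{interp}, with $n$ arbitrarily large, gives
\begin{equation}\label{Zj}
\|D^jZ\|\prec\|Z\|+h^2 .
\end{equation}

Since $h=\sigma^2/2$, we have $2\br{w,\cA w}_m=\int m\,Dw\cdot QDPw$. Insert \eqref{flux}. After an integration by parts, $r$ contributes $O(h^2)$. By \eqref{expand}, each other term has the form
\[
\int mc\,D_iw\;HD^\tau Z_j=\int H(mc\,D_iw)\,D^\tau Z_j=\int m\,[(c+\fD)Z_i]\,D^\tau Z_j+O(h^2)
\]
for a multi-index $\tau$. The principal terms have $c=1$, $i=j$ and $\tau=0$. All others have $c\in\cS(\theta)$. As $\theta$ is a positive power of $h$, \eqref{Zj} yields
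\[
2\br{w,\cA w}_m\ge(1-o(1))\|Z\|^2-Ch^2 .
\]

Next, $D\log m\in\cS(\theta)$, so $\cA w=-\frac12D\cdot HZ+\fD HZ$ up to $O(h^2)$ in norm. On $L^2(dx)$, the operator $Z\mapsto D\cdot HZ$ has norm $\sup_{t\ge0}te^{-t^2/4}<1$. Conjugation by $\sqrt m$ multiplies its kernel by $1+O_\prec(\sigma e^{2|\xi|})$, which changes the norm by $o(1)$. Therefore $\|\cA w\|\le(\frac12+o(1))\|Z\|+Ch^2$. Together, the two estimates give $2\br{w,\cA w}_m-\|\cA w\|^2\ge-Ch^2\ge-h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{track}]
Write $B(R)$ for the closed ball of radius $R$ about the origin.

\textbf{Step 1: bounded displacements.} In row $i$ of the softmax, a particle at distance $r\ge4$ has weight at most $e^{-r^2/(8h)}$, by comparison with the diagonal term. Since $4Ne^{-2/h}\le1$, the weighted mean is within distance $5$ of $y_i^k$. Thus $|x_i^{k+1}-y_i^k|\le3$, and
\begin{equation}\label{speed}
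|y_i^{k+1}-y_i^k|\le Lh|y_i^k|+4 .
\end{equation}
In particular $\E\int|y|^4d\nu_k^N\le h^{-C_*}$ for some $C_*>0$. Define
\[
R_K=h^{-C_*-3},\qquad R_{k-1}=\frac{R_k+5}{1-Lh}+1 .
\]
Then $R_0\le h^{-C}$. Any trajectory that obeys \eqref{speed} and lies in $B(R_k+1)$ at time $k$ lies in $B(R_j-1)$ at every time $j<k$.

\textbf{Step 2: comparison maps.} Choose smooth cutoffs $0\le\vartheta_k\le1$, equal to $1$ on $B(R_k-1)$ and supported in $B(R_k)$, with uniformly bounded derivatives. Choose $0<\zeta\le1$, equal to $1$ on $B(R_0)$ and to $e^{R_0+1-|y|}$ outside $B(R_0+2)$, such that $\log\zeta$ has uniformly bounded derivatives of each positive order.

For probability measures $\nu',\nu''$, define
\[
V=\frac{\vartheta_kU_{\nu'}+(1-\vartheta_k)U_{\nu''}}{U_{\bar\nu_k}}-1,\qquad
T_k[\nu',\nu'']=\bar T_k-\frac{h\zeta\nabla V}{1+\zeta V}.
\]
Let $\cT_k$ be the set of these maps for which $\zeta(|V|+|\nabla V|+|\nabla^2V|)\le\frac12$ everywhere. Each $T\in\cT_k$ has $\|T-I\|_{C^1}=o(1)$ and is a diffeomorphism. Moreover,
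\begin{equation}\label{agree}
T_k[\nu',\nu'']=T_{\nu'}\quad\text{on }B(R_k-1).
\end{equation}
We have $(U_\nu/U_{\bar\nu_k})(y)=\int\mathsf k(y,z)\,\nu(dz)$, where $\mathsf k(y,z)=G(y-z)e^{q(z)/2}/U_{\bar\nu_k}(y)$. By \eqref{two} and \eqref{calc},
\begin{equation}\label{ker}
|\nabla_y^j\nabla_z^i\mathsf k(y,z)|\le h^{-C}\br y^pe^{-|y-z|^2/(8h)}\qquad(j\le2,\ i\le1).
\end{equation}
Note also that $\zeta\br y^p\le h^{-C}$.

\textbf{Step 3: a uniform law of large numbers.} We claim that $\cT_k$ has an $e^{-h^{-2}}$-net in the supremum norm, with at most $\exp(h^{-C})$ elements. This reflects the small metric entropy of Gaussian mixtures, familiar from \cite{GV}.

Let $R'=R_0+2h^{-2}$. By \eqref{ker} and the decay of $\zeta$, every $T\in\cT_k$ is within $\frac12e^{-h^{-2}}$ of $\bar T_k$ outside $B(R')$. Inside this ball, $T$ depends on the values and gradients of $U_{\nu'}$ and $U_{\nu''}$ with Lipschitz constant at most $\exp(h^{-C})$. Each $U_\nu$ is entire and is bounded by $\exp(h^{-C})$ on the complex polydisc of radius $4R'$. By Cauchy's estimates, a Taylor polynomial of degree $h^{-C}$ approximates it in $C^1(B(R'))$ to the required precision. This polynomial has $h^{-C}$ coefficients, and $h^{-C}$ binary digits suffice for each. The claim follows.

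The $1$-Lipschitz functions supported in $B(R_0+1)$ have an $h^M/8$-net with at most $\exp(h^{-C_M})$ elements, obtained by rounding on a grid. For $T_j\in\cT_j$, put
\[
\Phi_k=(F\circ T_{k-1})\circ\dots\circ(F\circ T_0)\circ F .
\]
Each factor is $2$-Lipschitz. Replacing the $T_j$ by net elements changes $\Phi_k$ by at most $2^{K+1}e^{-h^{-2}}=o(h^M)$.

Apply Hoeffding's inequality to each choice of net elements and take a union bound. For $N\ge h^{-n_*}$, with $n_*$ depending on $M$, we obtain an event $\Omega$ of probability at least $1-e^{-1/h}$ on which
\begin{equation}\label{lln}
\Big|\int\Theta\circ\Phi_k\,d(\rho_0^N-\rho_0)\Big|\le h^M .
\end{equation}
This holds simultaneously for all $k\le K$, all $T_j\in\cT_j$, and all $1$-Lipschitz $\Theta$ supported in $B(R_0+1)$. In particular, the maps may depend on the particles.

\textbf{Step 4: the error recursion.} On $\Omega$, define
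\[
\nu_0=\bar\nu_0,\qquad T_k=T_k[\nu_k^N,\nu_k],\qquad \nu_{k+1}=(F\circ T_k)_\#\nu_k,\qquad \chi_k=\|\nu_k/\bar\nu_k-1\|_{\bar\nu_k}.
\]
We prove by induction on $k$ that $T_j\in\cT_j$ for $j<k$ and $\chi_j\le h^{M/2}$ for $j\le k$. This is clear for $k=0$. Assume it for $k$.

Both $y_i^j$ and $\Phi_j(x_i^0)$, $j\le k$, obey \eqref{speed}. If either trajectory lies in $B(R_k+1)$ at time $k$, then Step 1 and \eqref{agree} show that they coincide. Hence $\nu_k^N=(\Phi_k)_\#\rho_0^N$ on that ball. By \eqref{lln},
\begin{equation}\label{weak}
\Big|\int\Theta\,d(\nu_k^N-\nu_k)\Big|\le h^M\operatorname{Lip}(\Theta)\qquad\text{if }\operatorname{supp}\Theta\subset B(R_k+1).
\end{equation}

Write $\bar\nu=\bar\nu_k$ and $w=\nu_k/\bar\nu-1$. Let $P$ be the operator of Lemma \ref{stable} with $m'=e^{q/2}\bar\nu$. The function $V$ that defines $T_k$ is
\[
V=Pw+\vartheta_k\int\mathsf k(\cdot,z)\,(\nu_k^N-\nu_k)(dz).
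\]
The second term is $O(h^{M-C})$ in $C^2$. To see this, cut the kernel off smoothly between $|z-y|=\frac12$ and $|z-y|=1$, and use \eqref{weak} and \eqref{ker}. Also $\zeta|\nabla^jPw|\le h^{-C}\chi_k$ for $j\le2$, by \eqref{ker}. For large $M$, it follows that $T_k\in\cT_k$. The difference $Y=T_k-\bar T_k$ satisfies
\[
\|Y\|_{C^1}\le h^{M/2-C},\qquad \|Y+h\zeta\nabla Pw\|_{C^1}\le h^{M-C}.
\]

Let $Q=(\nabla\bar T_k)^{-1}\in I+\cS(\theta)$ and $S=\bar T_k^{-1}\circ T_k$. By Taylor's formula, $S=I+QY+O(h^{M-C})$ in $C^1$. The pullback of $(\bar T_k)_\#\bar\nu$ by $T_k$ has density $\bar\nu(S)\det\nabla S=\bar\nu(1+\psi)$, where
\[
\psi=\bar\nu^{-1}\nabla\cdot(\bar\nu QY)+O(h^{M-C})=\zeta\cA w+O(h^{M-C}),\qquad \|\psi\|_\infty\le h^{M/2-C}.
\]
Here $\cA$ is the operator of Lemma \ref{stable} with the regular weight $m=\zeta\bar\nu$. Since $\zeta\le1$, that lemma gives
\[
\|w-\zeta\cA w\|_{\bar\nu}^2\le\chi_k^2-2\br{w,\cA w}_m+\|\cA w\|_m^2\le(1+h)\chi_k^2 .
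\]
The $\chi^2$-divergence is invariant under diffeomorphisms, so
\[
\chi^2\big((T_k)_\#\nu_k\,\|\,(\bar T_k)_\#\bar\nu\big)=\int\frac{(w-\psi)^2}{1+\psi}\,d\bar\nu .
\]
By \eqref{res}, replacing the reference measure by $\bar\rho_{k+1}$ changes the square root by $O(h^M)$. Applying $F$ to both measures changes nothing. Therefore
\[
\chi_{k+1}\le(1+h)\chi_k+h^{M-C}.
\]
The same holds at the earlier steps, and $\chi_0=0$. Hence $\chi_{k+1}\le h^{M-C-A-1}$. Since $C$ does not depend on $M$, this closes the induction for large $M$.

\textbf{Step 5: conclusion.} Let $\Pi(y)=\vartheta(y/R_K)\,y$, where $0\le\vartheta\le1$ is a fixed smooth cutoff, equal to $1$ on $B(1/2)$ and supported in $B(1)$. For any $\nu$,
\[
W_2^2(\nu,\Pi_\#\nu)\le4R_K^{-2}\int|y|^4d\nu .
\]
This is $O(h^6)$ for $\bar\nu_k$, and $O(h^6)$ in expectation for $\nu_k^N$. On $\Omega$, Kantorovich duality, \eqref{weak} and $\chi_k\le h^{M/2}$ give
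\[
W_2^2(\Pi_\#\nu_k^N,\Pi_\#\bar\nu_k)\le2R_KW_1(\Pi_\#\nu_k^N,\Pi_\#\bar\nu_k)\le CR_K^2h^{M/2}\le h^6
\]
for large $M$. Off $\Omega$, the left side is at most $4R_K^2$. Thus $\E W_2^2(\nu_k^N,\bar\nu_k)\le Ch^6$. Since $F^{-1}$ is $2$-Lipschitz, the proposition follows.
\end{proof}

\section{Postponed Proofs in Section \ref{s34}}

We use two classical results. By Holley and Stroock \cite{HS}, multiplying a density by $e^\psi$ and normalizing turns a log-Sobolev constant $\alpha$ into at least $\alpha e^{-\operatorname{osc}\psi}$. By Otto and Villani \cite{OV}, a log-Sobolev inequality with constant $\alpha$ for $\pi$ implies Talagrand's inequality $W_2^2(\rho,\pi)\le\frac2\alpha\KL(\rho\|\pi)$.

\begin{proof}[Proof of Lemma \ref{bias}]
The first statement follows from $\|q-g\|_\infty\le C\sqrt\varepsilon$. Put $g^t=e^{t\Delta}g$ and $n_t=e^{-f-g^t}$. Then
\[
\partial_tn_t+\nabla\cdot(n_t\nabla g^t)=-\nabla g^t\cdot(\nabla f+\nabla g^t)\,n_t .
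\]
The field $\nabla g^t$ is bounded, and its Lipschitz constant $O(t^{-1/2})$ is integrable. Let $\Xi$ be its flow from time $0$ to time $\varepsilon$, so that $|\Xi-I|\le C\varepsilon$. Integration along characteristics and A.3 give
\[
\Xi_\#\rho^*=\frac{e^r\pi}{\int e^rd\pi},\qquad |r(x)|\le C\varepsilon\br x .
\]
By A.1, $\pi$ has Gaussian tails uniformly in $h$. Hence $\KL(\Xi_\#\rho^*\|\pi)\le\chi^2(\Xi_\#\rho^*\|\pi)\le C\varepsilon^2$. Talagrand's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{entropy}]
Write $\nu=\bar\nu_k$, $\nu'=\bar\nu_{k+1}$ and $\|\cdot\|=\|\cdot\|_\nu$. We measure entropy after applying the kernel $\cK\nu=e^{-q/2}G(e^{q/2}\nu)$. With $\mathsf e(t)=te^t-e^t+1$, put
\[
\mu=\cK\nu,\qquad \varphi=\log\frac\mu\pi,\qquad m_k=\int\mu,\qquad E_k=\int\mathsf e(\varphi)\,d\pi .
\]
By \eqref{calc}, $\mu=\nu(1+\cS(\theta))$. Also $\nabla\varphi=\nabla f-v_\nu$. Hence
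\[
|\varphi|\le C\log(1/h)+C\br y^2,\qquad \nabla\varphi\prec\br y,\qquad \nabla^j\varphi\prec\ell^{1-j}\quad(j\ge2).
\]
Since $\bar\nu_0\le C\omega$, we have $E_0\le C$. A full step is $F\circ\bar T_k=I+hu$, with
\begin{equation}\label{vel}
u=-\tau\nabla\varphi+e,\qquad \tau=1,\qquad e=\nabla f-\nabla f\circ\bar T_k\in\cS(h).
\end{equation}
Steps 1 and 2 use only $\tau\in[1-h,1]$; this will be needed in Step 4.

\textbf{Step 1: two bounds on $\varphi$.} We have
\begin{equation}\label{phi}
\|\varphi\|\prec\sqrt{E_k}+h^2,\qquad \ell\,\|\nabla^2\varphi\|\prec\|\nabla\varphi\|+h^2 .
\end{equation}
For the first bound, use $t^2e^t\le C(1+t_+)\mathsf e(t)$ on $|y|\le h^{-\kappa}$, and \eqref{tail} outside. The second is \eqref{interp} with $Z=\nabla\varphi$ and $r=\ell$.

\textbf{Step 2: entropy decay.} Let $\mathcal D(a\|b)=\int(a\log(a/b)-a+b)$. Let $\varphi^*=\cK^*\varphi$, where $\cK^*\varphi=e^{q/2}G(e^{-q/2}\varphi)$. By the log-sum inequality and $\cK^*1\le2$,
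\begin{equation}\label{split}
E_{k+1}-E_k=\int\varphi^*d(\nu'-\nu)+\mathcal D(\cK\nu'\|\cK\nu)\le\int\varphi^*d(\nu'-\nu)+2\mathcal D(\nu'\|\nu).
\end{equation}

We can write
\[
\varphi^*(y)=\E[\mathsf c(y,\xi)\varphi(y+\sigma\xi)],\qquad \mathsf c=e^{(q(y)-q(y+\sigma\xi))/2},\qquad \nabla_y^j(\mathsf c-1)\prec\sigma\ell^{-j}e^{2|\xi|}.
\]
Thus $\nabla^2\varphi^*\prec\ell^{-1}\br y^2$. By \eqref{shift} and \eqref{phi},
\[
\|\nabla\varphi^*-\nabla\varphi\|\prec\theta\|\varphi\|+\sigma\|\nabla\varphi\|+\sigma\|\nabla^2\varphi\|\prec\theta\big(\|\nabla\varphi\|+\sqrt{E_k}+h^2\big).
\]
By \eqref{res}, $(I+hu)_\#\nu=\nu'(1+O(h^M))$. Taylor's formula, $u\prec\br y$ and \eqref{tail} give
\[
\int\varphi^*d(\nu'-\nu)=h\int\nabla\varphi^*\cdot u\,d\nu+O_\prec\big(h^2\ell^{-1}\|u\|^2+h^4\big).
\]

We turn to $\mathcal D(\nu'\|\nu)$. By \eqref{two} and \eqref{tail}, the region $|z|>h^{-1/2}$ contributes $O_\prec(h^4)$. In the remaining region, write $z=y+hu(y)$. The change of variables formula and the regularity of $\nu$ give
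\[
\frac{\nu'(z)}{\nu(z)}-1\prec h|u(y)|+h|\nabla u(y)|+h^M,\qquad \nu(z)\,dz\le2\nu(y)\,dy .
\]
Using $t\log t-t+1\le(t-1)^2$ and \eqref{phi}, we get
\[
\mathcal D(\nu'\|\nu)\prec h\theta^2\|\nabla\varphi\|^2+h^2\|e\|^2+h^2\|\nabla e\|^2+h^4 .
\]

Insert these estimates and \eqref{vel} into \eqref{split}. For any fixed $c>0$, Young's inequality yields
\[
E_{k+1}-E_k\le-(1-c)h\|\nabla\varphi\|^2+o(h)E_k+O_\prec\big(h\|e\|^2+h^2\|\nabla e\|^2+h^4\big).
\]
The log-Sobolev inequality for $\pi$, applied to $\mu/m_k$, gives
\[
E_k\le\frac{1+o(1)}{2\alpha}\|\nabla\varphi\|^2+(m_k-1)^2 .
\]
Taking $c$ small, we obtain
\begin{equation}\label{rec}
E_{k+1}\le(1-\alpha'h)E_k+O_\prec\big(h\|e\|^2+h^2\|\nabla e\|^2+h(m_k-1)^2+h^4\big).
\end{equation}

\textbf{Step 3: the upper bound.} For $0\le t\le h$, let $U_t=e^{t\Delta}(e^{q/2}\nu)$ and $\mu_t=e^{-q/2}U_t$. Then $\mu_0=\nu$, $\mu_h=\mu$ and
\[
\partial_t\mu_t-\nabla\cdot(\mu_t\nabla\log U_t)=\tfrac12(\nabla q\cdot\nabla\log U_t)\,\mu_t .
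\]
By \eqref{calc}, $\nabla\log U_t\in\cS(1)$. Integration along characteristics gives $\mu=e^r\,\Xi_\#\nu$, with $|\Xi-I|+|r|\prec h$. In particular $m_k-1\prec h$. The error term in \eqref{rec} is therefore $O_\prec(h^3)$, and
\[
E_k\le Ce^{-\alpha'kh}+O_\prec(h^2).
\]
Since $\mathsf e'(t)=te^t$, the first bound in \eqref{phi} gives
\[
\KL(\Xi_\#\nu\|\pi)=\int\mathsf e(\varphi-r)\,d\pi\le E_k+C\|r\|_\infty(\|\varphi\|+\|r\|_\infty)\le2E_k+O_\prec(h^2).
\]
Finally, $W_2(\bar\rho_k,\nu)\le Ch$ and $W_2(\nu,\Xi_\#\nu)\prec h$. Talagrand's inequality proves the upper bound.

\textbf{Step 4: the lower bound.} Let $f=|x|^2/2$ and $g=q=0$. Repeat Steps 1 and 2 with $\pi$ replaced by $\pi'=\mathcal N(0,(1-h)I)$, whose log-Sobolev constant is at least $1$. Now $\mu=G\nu$, $m_k=1$ and
\[
u=-(1-h)\nabla\log\mu-y=-(1-h)\nabla\log(\mu/\pi').
\]
So \eqref{vel} holds with $\tau=1-h$ and $e=0$. With $\alpha'=1$, \eqref{rec} gives $E_k\le Ce^{-kh}+O_\prec(h^3)$.

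For $kh\ge3\log(1/h)$, Talagrand's inequality then gives $W_2(G\nu,\pi')=o(h)$. Hence $\int|y|^2d\nu=d(1-3h)+o(h)$, and
\[
\int|x|^2d\bar\rho_k=(1-h)^{-2}\int|y|^2d\nu=d(1-h)+o(h).
\]
The distance $W_2$ is at least the difference of the root second moments, and $\int|x|^2d\rho^*=d$. This proves the lower bound.
\end{proof}

\end{document}
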